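\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pat}{\mathcal{P}}

\begin{document}

\title{Recovering a manifold from finitely many ordinal patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a geodesic space $(E,d)$, consider the finite list of those systems of comparisons
\[
d(x_i,x_j)<d(x_p,x_q)
\]
between $m$ unknown points that have a solution in $E$.
We show that for every closed Riemannian manifold $M$ and every $\eps>0$ there is an $m$ such that any geodesic space with the same list as $M$ is, after rescaling, $(1+\eps)$-bi-Lipschitz homeomorphic to $M$.
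If $M$ is a round sphere, a spherical space form, or a hyperbolic manifold of dimension at least three, one finite list determines $M$ exactly, up to scale, among all geodesic spaces.
\end{abstract}

\section{Introduction}

In non-metric multidimensional scaling, which goes back to Shepard \cite{Shepard} and Kruskal \cite{Kruskal}, one observes which of two distances is the larger and tries to infer a geometry.
For a metric space $(E,d)$, these observations are the values of
\[
D_d(w,x,y,z)=\mathbf{1}_{d(w,x)\leq d(y,z)}.
\]
On $m$ points, $D_d$ can take only finitely many forms.
Some of them occur in $E$ and others do not.
In the plane, for instance, six points cannot all be closer to a seventh than they are to one another.
We ask how much of the geometry of $E$ is contained in the list of those that occur.

\subsection{Previous results}

For domains of $\R^k$, uniqueness and consistency of ordinal embedding are proved in \cite{KvL}, and rates are given in \cite{AC} and \cite{EJ}.
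Further uniqueness results are in \cite{ABK} and, on the sphere, in \cite{CA}.
In these works the ambient geometry is known in advance.

Le Gouic \cite{LG} assumes only that $E$ is geodesic.
He proves that $D_d$ determines $d$ up to a factor.
For compact $E$ of diameter $1$, he also shows that the restriction of $D_d$ to a $\delta$-dense finite set determines $E$ within $O(\delta\log(1/\delta))$ in Gromov-Hausdorff distance.
The first statement uses infinitely many comparisons.
The second says nothing below the scale $\delta$, and so it determines neither the topology nor the dimension of $E$.

Gromov \cite{Gromov} observed that a compact metric space is determined by its curvature sets, that is, by the sets of distance matrices of its $m$-tuples for all $m$.
For a geodesic space, each of these sets is a continuum of numerical data.
There are also many synthetic characterizations of the spaces of constant curvature, by homogeneity or by flatness of bisectors for example; see \cite{Busemann} and \cite{LP}.
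They rest on exact equalities between distances.

\subsection{Finite ordinal information}

We keep only the list $\Pat_m(E)$ of the systems of \emph{strict} comparisons between $m$ points that can be solved in $E$.
This is a finite number of bits.
It does not record where a solution lies, how large it is, or how often it appears.

We show that one such list determines the topology of any closed Riemannian manifold, and its metric up to an arbitrarily small Lipschitz error.
For spheres, and for hyperbolic manifolds of dimension at least three, the error can be taken to be zero.
The competitors are all geodesic spaces, with no assumption of compactness, dimension or curvature.
We are not aware of earlier work on this question.
It resembles finite forcibility of graph limits \cite{LS}, where the data are finitely many real frequencies.

These results come from the scale invariance of ordinal data.
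A pattern that does not occur is excluded at all scales at once, and this includes configurations whose parts have very different sizes.

\subsection{Plan of the paper}

Section 2 defines patterns and gives the form of the uniqueness theorem of \cite{LG} that we need.
Section 3 states the main results.
Section 4 deduces a statistical test, and Section 5 contains the remaining proofs.

\section{Patterns and uniqueness of the metric}

A \emph{geodesic space} is a complete metric space, with more than one point, in which any two points are joined by a segment.
Segments and rays are parametrized isometrically.
A space is \emph{proper} if its closed balls are compact.
A \emph{similarity} is a bijection that multiplies all distances by a positive constant.
A \emph{closed} manifold is smooth, compact, connected, without boundary and of positive dimension.

\begin{definition}
A \emph{pattern on $m$ points} is a set of formal inequalities $d(x_i,x_j)<d(x_p,x_q)$ with $i,j,p,q\in\{1,\dots,m\}$.
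It \emph{occurs} in a metric space $E$ if some $x_1,\dots,x_m\in E$ satisfy all of them.
The set of patterns on $m$ points that occur in $E$ is denoted by $\Pat_m(E)$.
\end{definition}

The set $\Pat_m(E)$ is finite, depends only on $D_d$, and determines $\Pat_{m'}(E)$ for $m'\le m$.

Strict comparisons may become ties in a limit.
We therefore use the following variant of \cite[Theorem 2]{LG}, in which the transform is not assumed to be increasing.

\begin{proposition}\label{prop:sim}
Let $f:X\to Y$ be a homeomorphism between geodesic spaces such that $d(f(x),f(y))=\phi(d(x,y))$ for some function $\phi$ and all $x,y$.
Then $f$ is a similarity.
\end{proposition}

\begin{proof}
Restricting $f$ to segments shows that $\phi$ is subadditive and tends to $0$ at $0$.
Writing $s=nt+r$ with $n$ an integer and $0\le r<t$ gives $\phi(s)\le (s/t)\phi(t)+\phi(r)$.
Hence $\phi(t)/t$ tends to $c=\sup_s\phi(s)/s\in(0,\infty]$ as $t\to0$.
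So $f$ multiplies the length of every nonconstant path by $c$.
Applied to the preimage of a segment, this shows that $c<\infty$.
The claim follows because both metrics are infima of lengths.
\end{proof}

\section{Recovering the space from a finite list}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $(M,d_M)$ be a closed Riemannian manifold with injectivity radius $\iota$, and let $0<\eps<1$.
There is an integer $m$ such that every geodesic space $E$ with $\Pat_m(E)=\Pat_m(M)$ is similar to $(M,d)$, for a metric $d$ on $M$ with the following properties.
\begin{enumerate}
\item[(a)] $|d(x,y)-d_M(x,y)|\le\eps\, d_M(x,y)$ for all $x,y\in M$.
\item[(b)] For every $a\in M$, the function $d(a,\cdot)-d_M(a,\cdot)$ is $\eps$-Lipschitz, with respect to $d_M$, on $\{x;\ \eps\le d_M(a,x)\le\iota/2\}$.
\end{enumerate}
In particular, $E$ is homeomorphic to $M$.
\end{theorem}

If the lists agree for all $m$, then $E$, rescaled to have the diameter of $M$, is compact and at Gromov-Hausdorff distance zero from $M$.
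This gives an ordinal version of Gromov's observation.

\begin{corollary}\label{cor:all}
If $M$ is a closed Riemannian manifold and $E$ is a geodesic space with $\Pat_m(E)=\Pat_m(M)$ for all $m$, then $E$ is similar to $M$.
\end{corollary}

Say that $M$ is \emph{finitely determined} if a single value of $m$ suffices in Corollary \ref{cor:all}.

\begin{theorem}\label{thm:exact}
Let $M$ be a closed Riemannian manifold of constant curvature and of dimension $k\geq2$.
There is an integer $m$ such that every geodesic space $E$ with $\Pat_m(E)=\Pat_m(M)$ is a Riemannian manifold of constant curvature homeomorphic to $M$.

If the curvature of $M$ is positive, or if it is negative and $k\ge3$, then $M$ is finitely determined.
\end{theorem}

Thus any perturbation of the round sphere that remains geodesic and is not round creates or destroys a pattern on $m$ points.
The number $m$ does not depend on how small or how localized the perturbation is.

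\begin{remark}
There are countably many finite lists, so only countably many manifolds are finitely determined, up to similarity.
Hence the error in Theorem \ref{thm:main} cannot be removed in general.
For the same reason, the last assertion of Theorem \ref{thm:exact} fails for all but countably many flat tori and hyperbolic surfaces.
\end{remark}

\begin{remark}
Some assumption on $E$ is needed, since $M$ has a finite subset with the same list $\Pat_m$.
The manifold cannot be allowed to have a boundary, since all convex bodies of $\R^k$ have the same lists as $\R^k$.
\end{remark}

The proofs use compactness and give no explicit value of $m$.
It must grow with the dimension.
Indeed, a pattern on $k+1$ points that occurs in some metric space also occurs near a regular simplex of $\R^k$, hence in every Riemannian manifold of dimension at least $k$.
We do not know which other manifolds are finitely determined.

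\section{Applications to statistics}

Let $\mu$ be a Borel probability measure on a geodesic space $E$ that gives positive mass to every ball.
Let $E_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from $\mu$.
Strict inequalities survive small perturbations, so a pattern occurs in $E$ if and only if $(X_1,\dots,X_m)$ satisfies it with positive probability.
The list $\Pat_m(E)$ can therefore be read from the \emph{support} of the law of $D_d$ on $m$ random points, whatever $\mu$ is.

\begin{proposition}\label{prop:sample}
There are $C,c>0$, depending on $E$, $\mu$ and $m$, such that
\[
\mathbb{P}\big(\Pat_m(E_n)\neq\Pat_m(E)\big)\le Ce^{-cn}.
\]
\end{proposition}

\begin{corollary}
Let $M$ be finitely determined, for instance a round sphere, and let $m$ be the corresponding integer.
Accept the hypothesis that $E$ is similar to $M$ when $\Pat_m(E_n)=\Pat_m(M)$.
For every $(E,\mu)$ as above, this test is wrong with probability at most $Ce^{-cn}$, and almost surely for only finitely many $n$.
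\end{corollary}

The test inspects the $n^m$ tuples of the sample one at a time.
It uses no information on $\mu$ and no separation between the hypothesis and its alternatives.
The constants are not uniform over alternatives, and cannot be, since a sample may miss the region where $E$ differs from $M$.

\section{Proofs}

Let $k=\dim M$.
In the next two subsections we fix geodesic spaces $F_m$, $m\ge1$, with
\[
\Pat_m(F_m)=\Pat_m(M),
\]
and a nonprincipal ultrafilter on the integers.
The words ``almost all $m$'' and all limits in $m$ refer to this ultrafilter.
It is enough to prove the conclusion of Theorem \ref{thm:main}, and the first conclusion of Theorem \ref{thm:exact}, for almost all $F_m$.
Indeed, if one of these statements were false, every $F_m$ could be chosen to be a counterexample.

\subsection{Theorem \ref{thm:main}}

For geodesic spaces $A_m$, points $x_m\in A_m$ and scales $r_m>0$, we write $\lim(A_m/r_m,x_m)$ for the ultralimit \cite[Chapter I.5]{BH}.
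Its points are the sequences $y=(y_m)$ with $\lim d(x_m,y_m)/r_m<\infty$, its distance is $\lim d(y_m,z_m)/r_m$, and sequences at distance zero are identified.
It is complete, and any two of its points are joined by a segment.
When it is proper, the rescaled closed balls around $x_m$ converge to its closed balls in Gromov-Hausdorff distance.

If $A_m=M$ and $0<\lim r_m<\infty$, the ultralimit is similar to $M$.
If $A_m=M$ and $\lim r_m=0$, we identify it with $T_pM$, where $p=\lim x_m$, through $y\mapsto\lim r_m^{-1}\exp_{x_m}^{-1}(y_m)$.
Suppose in the latter case that $\bar a=\lim a_m$ satisfies $0<d_M(p,\bar a)<\iota$, and let $v$ be the unit vector at $p$ pointing to $\bar a$.
Since $d_M$ is smooth near $(\bar a,p)$,
\begin{equation}\label{eq:firstvar}
\lim\frac{d_M(a_m,x_m)-d_M(a_m,y_m)}{r_m}=\langle v,y\rangle\qquad\text{for all }y\in T_pM.
\end{equation}

Let $B_m$ be geodesic spaces with $\Pat_m(A_m)\subset\Pat_m(B_m)$, and let $S$ be a countable family of sequences $s=(s_m)$ with $s_m\in A_m$.
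A \emph{copy} of $S$ in $(B_m)$ assigns to each $s\in S$ a sequence $s'=(s'_m)$, with $s'_m\in B_m$, so that for any $s,t,u,w\in S$ and all large $m$,
\[
d(s_m,t_m)<d(u_m,w_m)\implies d(s'_m,t'_m)<d(u'_m,w'_m).
\]
Copies exist: enumerate $S$ and, at index $m$, solve in $B_m$ all the strict inequalities satisfied in $A_m$ by the first $m$ members.

The proof rests on four lemmas.

\begin{lemma}\label{lem:copy}
Let $X_0$ be a closed subset of $\lim(A_m/r_m,x_m)$ which, with the induced metric, is a length space with more than one point.
Suppose that $S$ represents a dense subset of $X_0$, and take a copy of $S$ in $(B_m)$.
Fix $o,e\in S$ that are distinct in $X_0$, and set
\[
r'_m=d(o'_m,e'_m),\qquad Y=\lim(B_m/r'_m,o'_m).
\]
Then every $s'$ is a point of $Y$.
If $Y$ is proper, then so is $X_0$, and $s\mapsto s'$ extends to a continuous injection $f:X_0\to Y$ with $d(f(y),f(z))=\phi(d(y,z))$ for some function $\phi$.
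\end{lemma}

\begin{lemma}\label{lem:global}
Every ultralimit $\lim(F_m/r_m,x_m)$ is proper.
The spaces $F_m$ can be rescaled so that their diameters have a finite limit and $\lim F_m=M$.
Write then $\bar s\in M$ for the point represented by a sequence $s$.
Every countable family of sequences in $(F_m)$ has a copy in $M$ such that $\lim s'_m=\bar s$ for all its members $s$.
\end{lemma}

From now on the $F_m$ are rescaled in this way.

\begin{lemma}\label{lem:flat}
Let $X$ be a geodesic space and $g:X\to\R^k$ a continuous injection with $|g(y)-g(z)|=\phi(d(y,z))$.
Suppose that for every $y\in X$ and every unit vector $v$ there is a ray $\gamma$ starting at $y$ such that
\begin{equation}\label{eq:ray}
d(y,z)\le t\implies\langle v,g(z)\rangle\le\langle v,g(\gamma(t))\rangle.
\end{equation}
Then $g$ is a similarity onto an affine subspace.
\end{lemma}

\begin{lemma}\label{lem:tangent}
Let $x_m\in F_m$, $p=\bar x$, $\lim r_m=0$ and $X=\lim(F_m/r_m,x_m)$.
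Let $\mathcal A$ be a countable family of sequences in $(F_m)$ with $0<d_M(p,\bar a)<\iota$ for all $a\in\mathcal A$, and let $v_a$ be the unit vector at $p$ pointing to $\bar a$.
There is an isometry $g$ from $X$ onto $T_pM$, with $g(x)=0$, such that for all $a\in\mathcal A$ and $y\in X$,
\begin{equation}\label{eq:horo}
b_a(y):=\lim\frac{d(a_m,x_m)-d(a_m,y_m)}{r_m}=\langle v_a,g(y)\rangle.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:copy}]
For almost all $m$ we have $d(o_m,o_m)<d(o_m,e_m)$, so $r'_m>0$.
Let $s,t,u,w\in S$ with $u\ne w$ in $X_0$.
Since $S$ is dense in a length space, $s$ is joined to $t$ by a chain in $S$ with at most $1+d(s,t)/d(u,w)$ steps, each shorter than $d(u,w)$.
Hence, for almost all $m$,
\[
d(s'_m,t'_m)\le\Big(1+\frac{d(s,t)}{d(u,w)}\Big)d(u'_m,w'_m).
\]
Taking $(u,w)=(o,e)$ shows that each $s'$ lies in $Y$ and that bounded sets have bounded copies.
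Taking $(s,t)=(o,e)$ gives, in $Y$,
\begin{equation}\label{eq:lower}
d(u',w')\ge\Big(1+\frac{d(o,e)}{d(u,w)}\Big)^{-1}.
\end{equation}

Assume that $Y$ is proper.
By \eqref{eq:lower}, $S$ has no infinite bounded subset with mutual distances bounded away from zero.
So $X_0$ is proper.

Given $\eta>0$, an infinite bounded set of points represented in $S$ contains $u\neq w$ with $d(u',w')\le\eta$.
Then $d(s,t)<d(u,w)$ implies $d(s',t')\le\eta$.
Thus $s\mapsto s'$ is well defined on points and uniformly continuous.
It extends to a continuous map $f$, which is injective by \eqref{eq:lower}.

By continuity, $d(y,z)<d(y_1,z_1)$ implies $d(f(y),f(z))\le d(f(y_1),f(z_1))$.
The same holds when $d(y,z)=d(y_1,z_1)$, because any $z\ne y$ is a limit of points closer to $y$.
This gives the function $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Let $X=\lim(F_m/r_m,x_m)$ have more than one point.
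Any countable subset of $X$ lies in a separable set $X_0$ of the kind allowed in Lemma \ref{lem:copy}: add midpoints repeatedly and take the closure.
When $B_m=M$, the space $Y$ is similar to $M$ or isometric to $\R^k$, so it is proper.
Hence every such $X_0$ is proper, and so is $X$.
We may then take $X_0=X$, and obtain a continuous injection $g$ of $X$ into a connected $k$-manifold.

Now apply Lemma \ref{lem:copy} with $A_m=M$, $r_m=1$, $X_0=M$ and $B_m=F_m$.
It gives a continuous injection $f:M\to X$, for an ultralimit $X$ as above.
The image of $g\circ f$ is compact, and it is open by invariance of domain.
So $g\circ f$ is onto.
Since $g$ is injective, $f$ is onto, and $f$ is a similarity by Proposition \ref{prop:sim}.
After rescaling the $F_m$ we may identify $X$ with $M$.
The diameters have a finite limit, since otherwise $X$ would contain a ray.

For the last claim, enlarge the family so that the points $\bar s$ are dense in $M$, and take any copy in $M$.
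Lemma \ref{lem:copy} gives a continuous injection $M\to Y$.
As before it is onto and is a similarity.
So $Y$ is compact and $\lim r'_m>0$.
Hence $\bar s\mapsto\lim s'_m$ extends to a similarity of $M$ onto itself, which must be an isometry.
Composing the copy with the inverse of this isometry proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
\textbf{First step.}
We recall why the images of segments are arcs of a helix; this is the description of screw lines in \cite{vNS}.
The image of a ray is a continuous curve $c_0$ with $|c_0(s)-c_0(t)|=\phi(|s-t|)$.
Passing to a subsequential limit of $c_0(n+\cdot)-c_0(n)$, we may assume that $c_0$ is defined on $\R$.
The shifts of the parameter extend uniquely to a continuous one-parameter group of isometries of the affine hull of $c_0$.
Therefore $c_0'(t)=e^{tA}c_0'(0)$ for a skew-symmetric $A$.

After rescaling $g$, we have $|c_0'|=1$.
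Also $|c_0''|$ is constant, and $\phi$ is smooth with positive derivative on some interval $(0,s_0)$.
The image under $g$ of any segment or ray is congruent to a piece of $c_0$.

\textbf{Second step.}
Let $\sigma:[-1,1]\to X$ be a segment and $c=g\circ\sigma$.
Suppose that $c''(0)\ne0$.
Let $\gamma$ be the ray given by \eqref{eq:ray} for $y=\sigma(0)$ and $v=c''(0)/|c''(0)|$, and set $e=g\circ\gamma$.

For $0<s<\min(s_0,1)$, the function
\[
t\mapsto d(\sigma(-s),\gamma(t))+d(\gamma(t),\sigma(s)),\qquad t\geq0,
\]
is minimal at $t=0$.
Its right derivative there is
\[
\frac{\langle e'(0),\,2c(0)-c(s)-c(-s)\rangle}{\phi(s)\phi'(s)},
\]
which is thus nonnegative.
Dividing the numerator by $s^2$ and letting $s\to0$ gives $\langle v,e'(0)\rangle\le0$.

By \eqref{eq:ray}, the function $P(t)=\langle v,e'(t)\rangle$ is nonnegative on $[0,\infty)$.
It is a trigonometric polynomial with real frequencies, so by almost periodicity it is nonnegative on all of $\R$.
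Hence $P(0)=P'(0)=0$, and $\langle v,e(t)-e(0)\rangle=O(t^3)$.
But \eqref{eq:ray} also gives
\[
\langle v,e(t)-e(0)\rangle\ge\langle v,c(t)-c(0)\rangle=\tfrac12|c''(0)|\,t^2+O(t^3).
\]
This is a contradiction.
So $c_0$ is a straight line, $\phi(t)=t$, and $g$ is an isometric embedding.

\textbf{Third step.}
For $y\ne z$, apply \eqref{eq:ray} with $t=d(y,z)$ and $v=(g(z)-g(y))/t$.
It forces $g(\gamma(t))=g(z)$.
So $g(X)$ contains the half-line from $g(y)$ through $g(z)$.
As $y$ and $z$ are arbitrary, $g(X)$ is an affine subspace.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
\textbf{First step.}
Enlarge $\mathcal A$ so that the vectors $v_a$ are dense in the unit sphere.
Since $X$ is proper, some countable family $S$ containing $x$ represents a dense subset of $X$.
Take a copy of $\mathcal A\cup S$ in $M$ as in Lemma \ref{lem:global}.
This one copy involves two scales, that of $M$ and the scale $r_m$.

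Apply Lemma \ref{lem:copy} to $S$, with $o=x$.
The copies of all members of $S$ converge to $p$, so $\lim r'_m=0$ and $Y=T_pM$.
We obtain a continuous injection $g:X\to T_pM$ with $g(x)=0$ and $|g(y)-g(z)|=\phi(d(y,z))$.

If $y,z\in S$ and $b_a(y)<b_a(z)$, then $d(a_m,z_m)<d(a_m,y_m)$ for almost all $m$.
The same inequality holds in the copy, and \eqref{eq:firstvar} yields
\begin{equation}\label{eq:order}
b_a(y)<b_a(z)\implies\langle v_a,g(y)\rangle\le\langle v_a,g(z)\rangle.
\end{equation}
By continuity, \eqref{eq:order} holds for all $y,z\in X$.

The function $b_a$ is $1$-Lipschitz.
For $y\in X$, segments from $y_m$ to $a_m$ converge to a ray $\gamma$ with
\begin{equation}\label{eq:unit}
b_a(\gamma(t))=b_a(y)+t.
\end{equation}
If $d(y,z)<t$, then $b_a(z)<b_a(\gamma(t))$.
So by \eqref{eq:order} and continuity in $t$, the ray $\gamma$ satisfies \eqref{eq:ray} for $v=v_a$.
For any other unit vector $v$, let $v_a$ tend to $v$ and take a subsequential limit of these rays, using that $X$ is proper.
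By Lemma \ref{lem:flat}, after multiplication by a positive constant, $g$ is an isometry onto a linear subspace of $T_pM$.

\textbf{Second step.}
We show that this subspace has dimension $k$.
Let $\mathbb B^j$ be the closed unit ball of $\R^j$, and set
\[
2\eta=\min_{0\le j<k}d_{GH}(\mathbb B^j,\mathbb B^k)>0.
\]
Let $\theta_m(r)$ be the Gromov-Hausdorff distance from $\mathbb B^k$ to the closed ball of radius $r$ around $x_m$, rescaled by $1/r$.
It is continuous in $r$, because $F_m$ is geodesic.
Choose $\rho>0$ such that the corresponding quantity for $(M,p)$ is less than $\eta$ for all $r\le\rho$.

Suppose that $\dim X<k$.
Then $\theta_m(r_m)>\eta>\theta_m(\rho)$ for almost all $m$, so $\theta_m(s_m)=\eta$ for some $s_m\in(r_m,\rho)$.
If $\lim s_m>0$, this contradicts the choice of $\rho$.
If $\lim s_m=0$, the first step shows that $\lim(F_m/s_m,x_m)$ is a Euclidean space of dimension at most $k$.
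Then $\lim\theta_m(s_m)$ is either $0$ or at least $2\eta$, again a contradiction.

\textbf{Third step.}
Identify $X$ with $T_pM$ through $g$.
The only ray from $y$ that satisfies \eqref{eq:ray} for $v_a$ is $y+tv_a$.
So \eqref{eq:unit}, valid for every $y$, gives $b_a(tv_a)=t$ for all $t\in\R$.
Since $b_a$ is $1$-Lipschitz,
\[
t-|y-tv_a|\le b_a(y)\le|y+tv_a|-t.
\]
Both bounds tend to $\langle v_a,y\rangle$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We compose distance functions with a tubular retraction, a standard device in the convergence theory of Riemannian manifolds (see \cite{Gromov}).

Let $\chi$ be a smooth function on $[0,\infty)$ whose derivative is positive on $(\iota/4,\iota/2)$ and zero elsewhere.
The functions $\chi(d_M(q,\cdot))$, $q\in M$, are smooth and separate points and tangent vectors.
By compactness, finitely many of them, with centres $q_1,\dots,q_L$, form an embedding $\Phi:M\to\R^L$.
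Let $\pi$ be a smooth map from a neighbourhood of $\Phi(M)$ to $M$ with $\pi\circ\Phi=\mathrm{id}$.
Choose sequences $a^i$ in $(F_m)$ that represent the $q_i$, and set
\[
\Phi_m(y)=\big(\chi(d(a^i_m,y))\big)_{i\le L},\qquad h_m=\pi\circ\Phi_m.
\]
For every sequence $y$ we have $\lim\Phi_m(y_m)=\Phi(\bar y)$.
So $h_m$ is defined on all of $F_m$ for almost all $m$, and $\lim h_m(y_m)=\bar y$.

Let $x$, $r_m$, $X$ and $g$ be as in Lemma \ref{lem:tangent}, with $\mathcal A$ containing those $a^i$ for which $0<d_M(p,q_i)<\iota$.
For the other indices, $\chi$ is constant near $d_M(p,q_i)$.
By \eqref{eq:horo},
\[
\lim r_m^{-1}\big(\Phi_m(y_m)-\Phi_m(x_m)\big)=d\Phi_p(g(y)).
\]
Applying $\pi$, we get
\begin{equation}\label{eq:diff}
\lim r_m^{-1}\exp^{-1}_{h_m(x_m)}\big(h_m(y_m)\big)=g(y)\qquad\text{for all }y\in X.
\end{equation}

\textbf{Distortion.}
For any $x_m\ne y_m$ in $F_m$, we have
\[
\lim\frac{d_M(h_m(x_m),h_m(y_m))}{d(x_m,y_m)}=1.
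\]
This is clear if $\bar x\ne\bar y$.
Otherwise it follows from \eqref{eq:diff} with $r_m=d(x_m,y_m)$.
Since the pairs are arbitrary, the bi-Lipschitz constants of the $h_m$ tend to $1$.
In particular, $h_m(F_m)$ is complete, hence closed, for almost all $m$.

\textbf{Surjectivity.}
Suppose that $h_m$ is not onto for almost all $m$.
As $M$ is connected, there is $z_m\in M$ whose distance $r_m$ to $h_m(F_m)$ lies in $(0,1/m)$.
Let $h_m(x_m)$ be a nearest point.
Since $g$ is onto, $\lim r_m^{-1}\exp_{h_m(x_m)}^{-1}(z_m)=g(y)$ for some $y\in X$.
Then \eqref{eq:diff} gives $\lim d_M(z_m,h_m(y_m))/r_m=0$, which contradicts the definition of $r_m$.

For almost all $m$ we can thus carry the metric of $F_m$ to $M$ by $h_m$, and (a) holds.

\textbf{Distance functions.}
Suppose that (b) fails for almost all $m$, for the centre $h_m(a_m)$ and the pair $h_m(x_m)\neq h_m(y_m)$.
Set $r_m=d(x_m,y_m)$.
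It suffices to show that
\[
\frac{d(a_m,x_m)-d(a_m,y_m)}{r_m}\quad\text{and}\quad
\frac{d_M(h_m(a_m),h_m(x_m))-d_M(h_m(a_m),h_m(y_m))}{r_m}
\]
have the same limit.
This is clear if $\lim r_m>0$.
Otherwise include $a$ in $\mathcal A$.
The first quotient tends to $\langle v_a,g(y)\rangle$ by \eqref{eq:horo}, and so does the second by \eqref{eq:firstvar} and \eqref{eq:diff}.
\end{proof}

\subsection{Theorem \ref{thm:exact}}

One explicit pattern turns the approximation of Theorem \ref{thm:main} into an exact statement.
Call a tuple $(p_1,\dots,p_{k+2})$ in a metric space \emph{movable} if for every $\sigma\in\{-1,1\}^{k+2}$ there is a tuple $(q_1,\dots,q_{k+2})$ with
\begin{equation}\label{eq:movable}
\sigma_i\sigma_j\big(d(q_i,q_j)-d(p_i,p_j)\big)>0\qquad\text{for all }i\ne j.
\end{equation}
The existence of a movable tuple is the occurrence of a pattern.
A movable tuple is \emph{small} if it has diameter at most $30$ and all the tuples $q$ can be chosen with diameter at most $30$.

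The first lemma is an ordinal form of Radon's theorem.
In the Euclidean case, the underlying inequality is the rigidity of the tensegrity attached to a Radon partition \cite{BC}.

\begin{lemma}\label{lem:radon}
There is no movable tuple in $\R^k$, in $\mathbb S^k$ or in $\mathbb H^k$.
\end{lemma}

In the next three lemmas, $k\ge2$ and $(Z,d)$ is a simply connected geodesic space with no small movable tuple.
Its open balls are denoted by $B(o,r)$.
We assume that each $o\in Z$ is the origin of a \emph{chart}.
By this we mean an identification of an open set containing $B(o,90)$ with $\{x\in\R^k;\ |x|<100\}$ such that, for all $x,y,a$ in it,
\begin{equation}\label{eq:chart}
\begin{gathered}
\big|d(x,y)-|x-y|\big|\le\eps|x-y|,\\
d(a,\cdot)-|a-\cdot|\ \text{ is $\eps$-Lipschitz on }\{x;\ |x-a|\ge1/100\}.
\end{gathered}
\end{equation}
Here $\eps$ is small enough in terms of $k$.
We write $o(1)$ for quantities that tend to $0$ with $\eps$, uniformly in $Z$ and in all choices.
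Two points or tuples, possibly read in different charts, are \emph{close} if their coordinates differ by $o(1)$.

For a unit vector $u$, a \emph{frame with normal $u$} is a tuple $a=(a_1,\dots,a_k)$ which forms, in coordinates, a regular simplex with unit edges, centred at $-2u$ in the hyperplane $\langle u,\cdot\rangle=-2$.
Set
\[
K_u=\{x;\ |x|\le10,\ \langle u,x\rangle\ge-1\}.
\]

\begin{lemma}\label{lem:trilat}
Let $a$ be a frame with normal $u$ in one chart.
Let $a'$ be a tuple in a second chart, close to $a$, with $d(a'_i,a'_j)=d(a_i,a_j)$ for all $i,j$.
For each $x\in K_u$ there is a unique $x'$ in the second chart, close to $x$, with $d(x',a'_i)=d(x,a_i)$ for all $i$.
The map $x\mapsto x'$ preserves $d$.
\end{lemma}

\begin{lemma}\label{lem:extend}
Let $s:B(o,3)\to Z$ be an isometric embedding.
\begin{enumerate}
\item For $x\in B(o,9)$, at most one $w\in Z$ satisfies $d(w,s(z))=d(x,z)$ for all $z\in B(o,3)$.
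\item The map $s$ extends to an isometry of $Z$ onto itself.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:spaceform}
The space $Z$ is a Riemannian manifold of constant curvature.
\end{lemma}

We use the inverse function theorem in the following form.
Let $T$ be a smooth map between open subsets of Euclidean spaces, with surjective differential at $z$.
Let $\tilde T-T$ have supremum norm and Lipschitz constant $o(1)$ on a fixed neighbourhood of $z$.
Then, on a ball of fixed radius around $z$:
\begin{itemize}
\item $\tilde T$ is open, and its level sets are topological manifolds of dimension $\dim\ker dT_z$;
\item $\tilde T$ takes every value close to $T(z)$ at a point close to $z$;
\item $\tilde T$ is injective if $dT_z$ is invertible.
\end{itemize}
To see this, complete $T$ by linear coordinates to a local diffeomorphism and apply the contraction principle.
The constants are uniform when $(T,z)$ ranges over a compact family.
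By \eqref{eq:chart}, this applies when $T$ lists Euclidean distances of size at least $1/10$ and $\tilde T$ lists the corresponding distances in $Z$.

\begin{proof}[Proof of Lemma \ref{lem:radon}]
Realize the space in $\R^{k+1}$ as an affine hyperplane missing the origin, as the unit sphere, or as the upper sheet of the hyperboloid.
There is a nontrivial relation $\sum\lambda_ip_i=0$, and at least two of the $\lambda_i$ are nonzero.
Choose $\sigma$ with $\sigma_i\lambda_i\ge0$ for all $i$, and suppose that $q$ satisfies \eqref{eq:movable}.

In the first two cases,
\[
\Big|\sum_i\lambda_iq_i\Big|^2=\sum_{i,j}\lambda_i\lambda_j\,\kappa(d(q_i,q_j)),
\]
with $\kappa(t)=-t^2/2$ (here $\sum\lambda_i=0$) or $\kappa(t)=\cos t$.
The right-hand side vanishes for $q=p$.
Since $\kappa$ is strictly decreasing, \eqref{eq:movable} makes it negative, which is impossible.

In the hyperbolic case the $\lambda_i$ take both signs.
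Let $[\cdot,\cdot]$ be the Lorentz form, so that $[x,y]=\cosh d(x,y)$ on the hyperboloid.
Consider the future timelike vectors
\[
P=\sum_{\lambda_i>0}\lambda_iq_i,\qquad N=\sum_{\lambda_i<0}|\lambda_i|q_i.
\]
For $q=p$ they coincide, so $[P,P]$, $[N,N]$ and $[P,N]$ have a common positive value $\ell$.
Under \eqref{eq:movable} we get $[P,P]\ge\ell$, $[N,N]\ge\ell$ and $0<[P,N]<\ell$.
This contradicts the reverse Cauchy-Schwarz inequality $[P,N]^2\ge[P,P][N,N]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trilat}]
The map $x\mapsto(|x-a_i|)_{i\le k}$ has invertible differential off the hyperplane of $a$.
This gives the existence and uniqueness of $x'$.

Suppose that $d(x',y')<d(x,y)$ for some $x,y\in K_u$.
Let $y^*$ be the Euclidean mirror image of $y$ in the hyperplane of $a$.
In the first chart there is a point $y''$, close to $y^*$, with $d(y'',a_i)=d(y,a_i)$ for all $i$.
We have $|x-y^*|^2\ge|x-y|^2+4$ and $|x-y^*|\le24$.
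Hence
\[
d(x',y')<d(x,y)<d(x,y'').
\]

Let $\tilde T$ list all the distances within a $(k+2)$-tuple, except the one between its last two points.
It takes the same value at the three tuples
\[
(a',x',y'),\qquad(a,x,y),\qquad(a,x,y'').
\]
Its Euclidean counterpart is a submersion at $(a,x,y)$ and at $(a,x,y^*)$.
Indeed, the edge lengths of the simplex $a$ vary independently, and each of the last two points then controls its own $k$ distances.
So $\tilde T$ is open near $(a',x',y')$ and near $(a,x,y'')$.

Given $\sigma$, perturb $(a',x',y')$ if $\sigma_{k+1}\ne\sigma_{k+2}$, and $(a,x,y'')$ otherwise.
By openness, an arbitrarily small perturbation gives any prescribed signs to the changes in the entries of $\tilde T$.
It preserves the strict inequality for the remaining distance.
This produces a tuple $q$ that satisfies \eqref{eq:movable} for $p=(a,x,y)$.
So $p$ is a small movable tuple, contrary to the assumption.

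The inequality $d(x',y')>d(x,y)$ is excluded in the same way, with $p=(a',x',y')$ and $y''$ taken in the second chart.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extend}]
\textbf{First step.}
Take charts with origins $o$ and $s(o)$.
In coordinates, $s$ fixes $0$ and preserves inner products up to $o(1)$.
After an orthogonal change of the second chart, $s(z)$ is close to $z$ for all $z\in B(o,3)$.

Let $|x|\le10$, and suppose that
\begin{equation}\label{eq:det}
d(w,s(z))=d(x,z)\qquad\text{for all }|z|\le1.
\end{equation}
Then $w$ lies in the second chart, and $|w-z|=|x-z|+o(1)$ for all $|z|\le1$.
So $w$ is close to $x$.
Choose $z_1,\dots,z_k$ in the unit ball such that the vectors $x-z_i$ are independent and longer than $1/5$.
By compactness this can be done uniformly in $x$.
The distances to $s(z_1),\dots,s(z_k)$ are then injective on a fixed ball around $x$.
So \eqref{eq:det} has at most one solution, which proves the first claim.

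\textbf{Second step.}
Every frame $a$ lies in $B(o,3)$.
Lemma \ref{lem:trilat} with $a'=s(a)$ gives an isometric embedding $s_a$ of $K_u$.
By the uniqueness in that lemma, $s_a=s$ on $K_u\cap B(o,3)$, a set which contains the Euclidean unit ball.
So $w=s_a(x)$ solves \eqref{eq:det}, and it does not depend on $a$.

Any two points $x,y$ of norm at most $10$ lie in a common $K_u$: take $u$ orthogonal to $x-y$ with $\langle u,x\rangle\ge0$, which is possible since $k\ge2$.
The maps $s_a$ therefore combine into an isometric extension of $s$ to $B(o,9)$.

\textbf{Third step.}
Let $I(o)$ be the set of isometric embeddings of $B(o,3)$ into $Z$.
When $d(o,o')<3$, extension followed by restriction maps $I(o)$ to $I(o')$.
By the first claim, these maps compose consistently for any three points at mutual distances less than $3$.
So $s$ can be continued along paths, and the result is invariant under homotopy.
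As $Z$ is simply connected, $s$ extends to a map $Z\to Z$ that is isometric on every ball of radius $3$.

The image of $B(z,3)$ is open by invariance of domain.
By completeness it is also closed in the connected set $B(s(z),3)$, so it equals this ball.
A map that sends every ball of radius $3$ isometrically onto such a ball is a covering.
So $s$ is a homeomorphism that preserves lengths, that is, an isometry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spaceform}]
We follow the classical route from free mobility to constant curvature (see \cite{Busemann}).
The space $Z$ is complete, geodesic and locally compact, hence proper.
So its isometry group $G$ is locally compact and second countable, and acts properly.

Fix a frame $a$ with normal $u$ in some chart.
Let $W$ be the set of tuples $a'$ in a small neighbourhood of $a$ such that $d(a'_i,a'_j)=d(a_i,a_j)$ for all $i,j$.
The Euclidean map that lists $a'_1$ and the edge lengths of $a'$ is a submersion at $a$.
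Hence $W$ is a topological manifold of dimension
\[
k^2-\frac{k(k-1)}2=\frac{k(k+1)}2,
\]
and the points $a'_1$, for $a'\in W$, fill a neighbourhood of $a_1$.

Let $a'\in W$.
The map of Lemma \ref{lem:trilat}, restricted to $B(3u,3)\subset K_u$, extends to some $s\in G$ by Lemma \ref{lem:extend}.
Since $a_i\in B(3u,9)$, the first claim of that lemma gives $s(a_i)=a'_i$.
So $W$ lies in the orbit of $a$ in $Z^k$.
In particular, the orbit of $a_1$ is open.
It is also closed, so $G$ is transitive on $Z$.

A second countable locally compact group that acts continuously, faithfully and transitively on a connected topological manifold is a Lie group \cite[Section 6.3]{MZ}.
Thus $Z=G/H$ with $G$ a Lie group and $H$ compact, and $Z$ carries a $G$-invariant Riemannian metric.
Let $d_0$ be its distance.
Since an orbit contains $W$, we have $\dim G\ge k(k+1)/2$, and so $\dim H\ge k(k-1)/2$.
The isotropy representation embeds $H$ in $O(k)$, so its image contains $SO(k)$.

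It follows that $d_0$ has constant curvature and that $G$ is transitive on unit tangent vectors.
So $G$ is transitive on the pairs at any given $d_0$-distance, and $d$ is a function of $d_0$.
By Proposition \ref{prop:sim}, $d$ is a multiple of $d_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\eps$ be small enough for the last three lemmas.
Rescaling $M$ does not change its patterns.
So we may assume that $\iota\ge1000$ and that $d_M$ satisfies \eqref{eq:chart}, with $\eps/2$ in place of $\eps$, in all normal coordinates of radius $100$.

Let $Z_m$ be the universal cover of $F_m$, with the lifted length metric.
By the previous subsection, for almost all $m$ the space $F_m$ is $M$ with a metric that satisfies (a) and (b), with as small a constant as we wish.
Its noncontractible loops then have length at least $1000$.
So the projection $Z_m\to F_m$ is isometric on sets of diameter at most $300$, and normal coordinates lift to charts of $Z_m$.

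Suppose that $Z_m$ has a small movable tuple for almost all $m$.
Project it to $F_m$ together with its tuples $q$, and copy these finitely many sequences in $M$ as in Lemma \ref{lem:global}.
For almost all $m$, the copied tuples satisfy \eqref{eq:movable} and have diameter at most $31$.
Each of them lifts isometrically to the universal cover of $M$.
Since \eqref{eq:movable} involves only distances within tuples, this contradicts Lemma \ref{lem:radon}.

So Lemma \ref{lem:spaceform} applies to almost every $Z_m$.
Hence almost every $F_m$ is a Riemannian manifold of constant curvature homeomorphic to $M$, which proves the first assertion.

Now let $m$ and $E$ be as in that assertion.
The curvatures of $E$ and $M$ have the same sign, because the sign is determined by the fundamental group.
Suppose that it is negative and that $k\ge3$.
By Mostow's theorem \cite{Mostow}, closed hyperbolic manifolds of dimension at least three with isomorphic fundamental groups are isometric.
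So $E$ is similar to $M$.

Suppose that the curvature is positive.
The finite group $\pi_1(M)$ has finitely many orthogonal representations of degree $k+1$, up to conjugacy.
So there are finitely many possibilities for $E$, up to similarity.
By Corollary \ref{cor:all}, a larger $m$ excludes all those that are not similar to $M$.
\end{proof}

\subsection{Proposition \ref{prop:sample}}

\begin{proof}
Choose one solution in $E$ for each pattern of $\Pat_m(E)$, and let $z_1,\dots,z_J$ be all the points used.
There is $r>0$ such that each solution remains a solution when its points move by less than $r$.
So $\Pat_m(E_n)=\Pat_m(E)$ as soon as $E_n$ meets every ball $B(z_j,r)$.
This fails with probability at most $Je^{-cn}$, where $c=\min_j\mu(B(z_j,r))>0$.
\end{proof}

\end{document}
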